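# Near-Optimal Group Adjustments for Linear Models: On the Conflict Between Average and Worst-Group Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Group distributionally robust optimization (DRO) is often run with a group adjustment proportional to $1/\sqrt{n_g}$, which stands in for the generalization gap of a group with $n_g$ examples. We ask which adjustments any learner can attain, for linear and kernel models with convex Lipschitz losses and a norm-bounded comparator. We give an explicit, dimension-free condition on the group sizes and the second moments of the features. For sub-Gaussian features, a one-pass variant of online group DRO succeeds whenever the condition holds with polylogarithmic slack. If the second moments are bounded and commute, apart from one unknown signal direction, the condition is also necessary up to a logarithm. This lower bound uses the absolute loss and covers every learner that outputs a linear model. The resulting adjustments are coupled across groups and can be far smaller than norm-based generalization bounds. In the setting of the lower bound, with eigenvalues $j^{-\alpha}$, $1/2<\alpha<1$, and a small enough minority, no linear learner with a near-optimal average rate is worst-group consistent. This holds even though each goal is attainable alone and a single model meets both.

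## 1 Introduction

Overparameterized models can generalize on average and still fail on small groups. Sagawa et al. (2020a) showed that minimizing the worst-group training loss does not cure this unless the model is strongly regularized. They also added an adjustment $\chi/\sqrt{n_g}$, with a tuned constant $\chi$, to the training loss of each group. These interventions improved worst-group accuracy at some cost in average accuracy, and the authors asked for a theory of how the two kinds of generalization differ.

Their results raise two questions that do not depend on any algorithm. How large must the adjustments be? And is the cost in average performance unavoidable, even when one model is good for all groups?

Classical theory suggests simple answers. For linear models in the unit ball, the gap of group $g$ is at most about $\sqrt{(1+\operatorname{tr}\Sigma_g)/n_g}$, where $\Sigma_g$ is its feature second moment. Each group then pays its own price, whatever the other groups look like. But in high dimension $\operatorname{tr}\Sigma_g$ can far exceed the size of a small group, and the bound says nothing.

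We resolve this regime for linear models. We define a capacity $N_g$ that depends on the second moments and adjustments of *all* groups, and prove the following.

- **Sufficiency.** For convex Lipschitz losses and sub-Gaussian features, $N_g$ examples from each group suffice, up to logarithmic factors. With second moments alone, an extra factor of the number of groups suffices at constant confidence (Theorem 1).
- **Necessity.** For the absolute loss, and bounded commuting second moments plus one unknown direction, every linear learner needs $N_g$ examples, up to a logarithm (Theorem 2). A learner whose output has bounded norm pays the full trace (Theorem 3).
- **A conflict.** In the same setting, approaching the best average rate can force a constant worst-group excess risk (Theorem 4).

Our algorithm uses each example at most once. It lets the norm of the model grow, and controls only the part of the squared norm that comes from pairs of distinct examples.

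## 2 Setup

There are $m$ groups with distributions $P_g$ over pairs $(x,y)$. The features $x$ lie in $\mathbb R^d$ or in a separable Hilbert space. We observe $n_g$ independent examples from each $P_g$, and write $n=\sum_g n_g$ and $\pi_g=n_g/n$.

The loss $\ell(\cdot,y)$ is non-negative, convex and 1-Lipschitz, with $\ell(0,y)\le1$. The risk of a model $\theta$ on group $g$ is
$$R_g(\theta)=\mathbb E_{P_g}\,\ell(\langle\theta,x\rangle,y).$$
A *linear learner* is any procedure, possibly randomized, that outputs a vector $\hat\theta$ of any norm.

Given adjustments $\varepsilon\in(0,1]^m$, we say that $\hat\theta$ **attains** $\varepsilon$ if
$$\max_g R_g(\hat\theta)\ \le\ \mathrm{OPT}(\varepsilon):=\min_{\|\theta\|\le1}\max_g\,\{R_g(\theta)+\varepsilon_g\}.\tag{1}$$
This is the guarantee that group adjustments are meant to deliver. If the gap of each group is at most $\varepsilon_g/2$ in absolute value throughout the unit ball, then group DRO on that ball with adjustments $\varepsilon_g/2$ satisfies (1). Other radii are handled by rescaling $x$.

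Let $\Sigma_g\succeq\mathbb E_{P_g}[xx^\top]$ have finite trace, and write $\|u\|_\Sigma^2=\langle u,\Sigma u\rangle$. We call $P_g$ *$\Sigma_g$-sub-Gaussian* if, in addition,
$$\mathbb E_{P_g}\exp\big(\langle u,x\rangle^2/4\big)\le2\quad\text{whenever }\|u\|_{\Sigma_g}\le1.$$
We assume neither independent coordinates nor a model for the labels. The letters $c,C$ denote positive absolute constants, $\Delta_m$ is the probability simplex, and $\varepsilon_{\min}=\min_g\varepsilon_g$.

### 2.1 The capacity of a group

We measure each group in units of its own adjustment. Set $S_g=\Sigma_g/\varepsilon_g^2$, and $S_p=\sum_hp_hS_h$ for $p\in\Delta_m$. The **capacity** of group $g$ is
$$N_g(\varepsilon)=\frac1{\varepsilon_g^2}+\max_{p\in\Delta_m}\operatorname{tr}\big[S_g\,S_p(I+S_p)^{-1}\big].\tag{2}$$
The factor $S_g$ describes the sampling noise that group $g$ puts into the model. The factor $S_p(I+S_p)^{-1}$ discounts directions that no group notices at its own tolerance.

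Since $S_p(I+S_p)^{-1}$ is at most both $I$ and $S_p$,
$$N_g(\varepsilon)\le\frac1{\varepsilon_g^2}\Big(1+\min\Big\{\operatorname{tr}\Sigma_g,\ \max_h\frac{\operatorname{tr}(\Sigma_g\Sigma_h)}{\varepsilon_h^2}\Big\}\Big).\tag{3}$$
The first option is the classical one. The second involves only off-diagonal kernel values: for exact second moments, $\operatorname{tr}(\Sigma_g\Sigma_h)=\mathbb E\langle x,x'\rangle^2$ for independent draws from groups $g$ and $h$.

## 3 Attainable group adjustments

### 3.1 Matching the capacity of each group suffices

**Theorem 1.** *Let $\varepsilon\in(0,1]^m$, $\delta\in(0,1)$ and $\Lambda=\log\frac{4m}{\delta\varepsilon_{\min}}$. Suppose that either*

1. *each $P_g$ is $\Sigma_g$-sub-Gaussian and $n_g\ge C\Lambda^8N_g(\varepsilon)$ for all $g$; or*
2. *$n_g\ge C(m/\delta)\Lambda^7N_g(\varepsilon)$ for all $g$.*

*Then Algorithm 1 attains $\varepsilon$ with probability at least $1-\delta$.*

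The algorithm appears in Section 5. It does not know the matrices $\Sigma_g$, and they need not commute. All proofs are in Appendix A.

### 3.2 Fewer examples do not suffice for commuting second moments

Fix commuting matrices $0\preceq\Sigma_1,\dots,\Sigma_m\preceq I$ on $\mathbb R^d$, with otherwise arbitrary spectra. Let $\mathcal C$ be the class of instances in which:

- the loss is $\ell(t,y)=|t-y|$, with $|y|\le1$;
- for some unit vector $v$, each $P_g$ is $(\Sigma_g+vv^\top)$-sub-Gaussian.

The learner may know the matrices $\Sigma_g$, but it does not know the direction $v$.

**Theorem 2.** *Let $\varepsilon\in(0,1/16]^m$. If a linear learner attains $\varepsilon$ with probability at least $3/4$ on every instance in $\mathcal C$, then*
$$n_g\ge\frac{c\,N_g(\varepsilon)}{\log(1/\varepsilon_g)}\qquad\text{for every }g.$$
*Conversely, Algorithm 1 does so if $n_g\ge CN_g(\varepsilon)\log^8(m/\varepsilon_{\min})$ for every $g$.*

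Thus, on $\mathcal C$, the conditions $n_g\gtrsim N_g(\varepsilon)$ describe the entire set of attainable adjustments up to logarithmic factors.

**Groups interfere.** Let both adjustments be $1/16$, and take $\Sigma_1=I$ and $\Sigma_2=d^{-1/2}I$. By (3), group 2 on its own needs $O(1)$ examples. In the presence of group 1, its capacity is at least $\sqrt d$. It then needs $\Omega(\sqrt d)$ examples, however large $n_1$ is. So the attainable adjustment of a group is not determined by its own size and second moment.

### 3.3 A small norm forces the classical adjustment

**Theorem 3.** *Suppose that a learner succeeds as in Theorem 2 and always outputs $\|\hat\theta\|\le W$. Then*
$$n_g\ge\frac{c\operatorname{tr}\Sigma_g}{W^2\varepsilon_g^2\log(1/\varepsilon_g)}\qquad\text{for every }g.$$

This covers group DRO with a penalty $\lambda\|\theta\|^2$ and any adjustments, since comparison with $\theta=0$ gives $W=\lambda^{-1/2}$. If every $\Sigma_g$ equals $d^{-1/2}I$, and $m,\varepsilon,\lambda$ are fixed, that method needs $\Omega(\sqrt d)$ examples per group. Algorithm 1 needs $O(1)$.

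## 4 Comparison between average and worst-group generalization

Suppose that all groups share one matrix $\Sigma\preceq I$, with eigenvalues $\lambda_j$. The maximum in (2) is then attained at the group with the smallest adjustment, so
$$N_g(\varepsilon)=\frac{\chi(\varepsilon_{\min})^2}{\varepsilon_g^2},\qquad\chi(t)^2=1+\sum_j\frac{\lambda_j^2}{\lambda_j+t^2}.$$
The vectors satisfying $n_g\ge N_g(\varepsilon)$ for all $g$ are exactly those that dominate
$$\varepsilon_g=\max\Big\{t,\ \frac{\chi(t)}{\sqrt{n_g}}\Big\}\quad\text{for some }t>0.\tag{4}$$

On $\mathcal C$, this justifies the $1/\sqrt{n_g}$ form and identifies its constant up to logarithms. It also reveals a second parameter, the floor $t$. Because $\chi$ is non-increasing, giving up precision on the large groups can reduce the adjustment of every small group.

The same trade-off can be stated without adjustments. Call a model $\theta$ *$(a,b)$-good* if
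$$\sum_g\pi_gR_g(\theta)\le\min_{\|\theta'\|\le1}\sum_g\pi_gR_g(\theta')+a
\quad\text{and}\quad
\max_gR_g(\theta)\le\min_{\|\theta'\|\le1}\max_gR_g(\theta')+b.$$

**Theorem 4.** *Let $m=2$ and $\Sigma_1=\Sigma_2=\Sigma\preceq I$. Suppose that $n_2/n\le a\le b/2$ and $b\le1/16$. Consider the instances in $\mathcal C$ that have an $(a,b)$-good model in the unit ball. If a linear learner finds an $(a,b)$-good model with probability at least $3/4$ on each of them, then*
$$n_2\ge\frac{c\,\chi(2a)^2}{b^2\log(1/b)}.$$

The precision demanded on average thus determines how much minority data is needed.

**Power-law spectra.** Let $\lambda_j=j^{-\alpha}$ with $1/2<\alpha<1$, and let $d\ge n$. Splitting the sum at $j=t^{-2/\alpha}$ gives $\chi(t)^2\asymp t^{2-2/\alpha}$ for $n^{-\alpha/2}\le t\le1$, with constants depending on $\alpha$. Let $n_2=\lceil n^\gamma\rceil$ with $0<\gamma<1-\alpha$. For large $n$, the following hold on $\mathcal C$ at confidence $3/4$.

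- A worst-group excess of $\tilde O(n_2^{-\alpha/2})$ is attainable, by Theorem 2 with equal adjustments.
- An average excess of $\tilde O(n^{-\alpha/2})$ is attainable. Apply Theorem 1 with one group to $\lfloor n/2\rfloor$ draws from the mixture $\pi$, which the sample supplies with high probability.
- For any fixed $k\ge0$, no linear learner guarantees both an average excess of $n^{-\alpha/2}\log^kn$ and a worst-group excess of $1/16$, even when a unit-norm model has both. Theorem 4 would require $n_2\ge n^{1-\alpha-o(1)}$.

For $\alpha>1$, the function $\chi$ is bounded. All groups then attain $\varepsilon_g=\tilde O(n_g^{-1/2})$ at once, and the trade-off in (4) disappears.

## 5 Algorithm

We build on the online algorithm of Sagawa et al. (2020a), which combines gradient steps on the model with exponential weights on the groups. We make three changes:

- Groups are sampled in proportion to their sizes, with group-specific step sizes.
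- The optimal value is located by bisection.
- A trial stops when a running statistic exceeds a threshold.

Below, $\ell'$ is the right derivative of the loss and $\Psi(z)=\log(1+\sum_he^{z_h})$.

> **Algorithm 1: One-pass adjusted group DRO**
>
> Set $L=2\log(m+1)+17$, $\ s_g=\varepsilon_g/(2L)$, $\ J=\lceil\log_2(4/\varepsilon_{\min})\rceil$, $\ T=\lfloor n/(2J)\rfloor$ and $k_g=T\pi_g$.
>
> **Trial at level $\rho$.** Start from $\theta_1=0$, $z_1=0\in\mathbb R^m$ and $Q_1=0$. For $t=1,\dots,T$:
>
> 1. Set $q_t=\nabla\Psi(z_t)$. Draw $g=g_t\sim\pi$ and an unused example $(x,y)$ from group $g$.
> 2. Compute
> $$G_t=\frac{q_{t,g}\,\ell'(\langle\theta_t,x\rangle,y)\,x}{k_gs_g},\qquad Y_t=\frac{\ell(\langle\theta_t,x\rangle,y)+\varepsilon_g-\rho}{k_gs_g}.$$
> 3. Set $\theta_{t+1}=\theta_t-G_t$, $\ z_{t+1}=z_t+Y_te_g$ and $Q_{t+1}=Q_t-\langle G_t,\theta_t\rangle$.
> 4. If $Q_{t+1}+\Psi(z_{t+1})>L-5$, stop and *reject*.
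>
> If no step rejects, *accept* and return $\bar\theta=\frac1T\sum_{t\le T}\theta_t$.
>
> **Bisection.** Start from $[\mathrm{lo},\mathrm{hi}]=[0,2]$ and $\hat\theta=0$. Run $J$ trials, each at the current midpoint $\rho$. On acceptance, set $\mathrm{hi}=\rho$ and $\hat\theta=\bar\theta$. On rejection, set $\mathrm{lo}=\rho$. Output $\hat\theta$ at the end, or earlier if a group runs out of examples.

The statistic $Q_t$ is an off-diagonal version of the $\ell_2$ penalty:
$$2Q_t=\|\theta_t\|^2-\sum_{r<t}\|G_r\|^2.$$
Training uses only inner products between distinct examples, so the algorithm can be run with any kernel and never evaluates its diagonal.

**Proposition 1.** *Let $\rho\in[0,2]$ and $\delta'\in(0,1/2]$. Set $\Gamma=\log^2(2m/\delta')$ in the sub-Gaussian case, and $\Gamma=m/\delta'$ otherwise. Suppose that $k_g\ge CL\Gamma N_g(s)$ for all $g$. With probability at least $1-\delta'$, a trial on fresh examples has both of these properties:*

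*(a) If it accepts, then $R_g(\bar\theta)\le\rho-\varepsilon_g/2$ for all $g$.*

*(b) If $\rho\ge\mathrm{OPT}(\varepsilon)$, it accepts.*

The proof splits $\theta_t$ into two parts. One is accumulated noise, which may have a huge norm but barely changes the predictions on any group. The other has a small norm, which $Q_t$ certifies.

## 6 Related work

**Sample complexity of group DRO.** Soma et al. (2022) and Haghtalab et al. (2022) obtain near-optimal worst-case rates for convex group DRO. Nguyen et al. (2024) improve them when few groups have nearly the largest risk. Zhang et al. (2023) handle unequal sample budgets for a multiplicatively weighted objective, and we borrow their idea of sampling groups in proportion to their sizes. These bounds depend on a uniform bound on the gradient norm. For linear models this amounts to a bound on $\|x\|$, whose square is at least the trace of the second moment.

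**Worst-group error under overparameterization.** Sagawa et al. (2020b) and Zhai et al. (2023) explain failures of reweighting. Mor & Carmon (2025) derive near-optimal margin and logit adjustments for isotropic Gaussian mixtures. The closest impossibility result is that of Wald et al. (2023): in a two-environment Gaussian model, linear classifiers that interpolate with a given margin cannot be robust. Theorem 4 assumes nothing about how the training set is fitted. Its obstruction is good average *test* performance.

**Learning below the trace bound.** For a single distribution, it is known that the trace bound can be beaten. The landmark method of Balcan et al. (2008) uses only similarities between distinct points. Negative ridge penalties can offset high-dimensional noise (Tsigler & Bartlett, 2023), and Ranade & Sahai (2026) analyze one-pass SGD in a stylized overparameterized model. Our contributions are the coupled capacity (2), the matching bounds, and the conflict they imply.

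**Techniques.** Auxiliary iterates are standard in stochastic approximation (Nemirovski et al., 2009), as is bisection over multiplicative-weights feasibility tests (Arora et al., 2012). Our lower bound uses an Assouad-type product prior. It relies on the fact that a noisy mean estimate can predict well long before it is well aligned with the true mean. Schmidt et al. (2018) used that fact to study adversarial robustness.

## 7 Discussion

For the linear problems in $\mathcal C$, the price of a small group depends on how much of its sampling noise the groups collectively notice. Fitting a large group more precisely makes it notice more. This gives a purely statistical reason to stop short of the best average performance.

The results have limits. The lower bounds require commuting second moments and linear outputs, so they do not cover predictors that infer the group from $x$ and treat it separately. They also use the absolute loss, and a smooth loss may permit smaller adjustments. The algorithm takes $\varepsilon$ as an input, and its logarithmic factors are not optimized. We make no claim about networks that learn their features.

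## References

- Arora, Hazan, Kale (2012). The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*.
- Balcan, Blum, Srebro (2008). A theory of learning with similarity functions. *Machine Learning*.
- Haghtalab, Jordan, Zhao (2022). On-demand sampling: learning optimally from multiple distributions. *NeurIPS*.
- Mor, Carmon (2025). An analytical model for overparameterized learning under class imbalance. *TMLR*.
- Nemirovski, Juditsky, Lan, Shapiro (2009). Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*
- Nguyen, Mehta, Guzmán (2024). Beyond minimax rates in group distributionally robust optimization via a novel notion of sparsity. arXiv:2410.00690.
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Ranade, Sahai (2026). The fourth quadrant: a stylized view of benign misfitting. arXiv:2608.01032.
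- Sagawa, Koh, Hashimoto, Liang (2020a). Distributionally robust neural networks for group shifts. *ICLR*.
- Sagawa, Raghunathan, Koh, Liang (2020b). An investigation of why overparameterization exacerbates spurious correlations. *ICML*.
- Schmidt, Santurkar, Tsipras, Talwar, Mądry (2018). Adversarially robust generalization requires more data. *NeurIPS*.
- Soma, Gatmiry, Gupta, Jegelka (2022). Near-optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669.
- Tsigler, Bartlett (2023). Benign overfitting in ridge regression. *JMLR*.
- Wald, Yona, Shalit, Carmon (2023). Malign overfitting: interpolation can provably preclude invariance. *ICLR*.
- Zhai, Dan, Kolter, Ravikumar (2023). Understanding why generalized reweighting does not improve over ERM. *ICLR*.
- Zhang, Zhao, Zhuang, Yang, Zhou (2023). Stochastic approximation approaches to group distributionally robust optimization. *NeurIPS*.

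## A Proofs

### A.1 Properties of the capacity

**Lemma 1.** *Let $\varepsilon\in(0,1]^m$ and write $N_g=N_g(\varepsilon)$.*

*(i) $\|S_g\|_{\rm op}\le N_g$.*

*(ii) $N_g(\varepsilon/a)\le a^4N_g$ for $a\ge1$.*

*(iii) There is an operator $0\preceq A_g\preceq I$ such that, with $B_g=I-A_g$,*
$$\operatorname{tr}(A_gS_gA_g)\le N_g\qquad\text{and}\qquad\operatorname{tr}(B_gS_gB_gS_h)\le N_g\ \text{ for all }h.$$

*(iv) Replacing every $\Sigma_h$ by $\Sigma_h+vv^\top$, with $\|v\|=1$, multiplies $N_g$ by at most 3.*

*Proof.* For (i), take $p=e_g$ and use $\lambda^2/(1+\lambda)\ge\lambda-1$ and $\varepsilon_g^{-2}\ge1$. For (ii), use $a^2\lambda/(1+a^2\lambda)\le a^2\lambda/(1+\lambda)$.

For (iii), let $p$ attain the maximum in (2), and set $B_g=(I+S_p)^{-1}$ and $A_g=I-B_g=S_pB_g$. The first bound follows from $A_g^2\preceq A_g$. The derivative of the trace in (2), at $p$ and in the direction $e_h-p$, is $\operatorname{tr}[S_gB_g(S_h-S_p)B_g]$. It is non-positive because $p$ is a maximizer. Hence
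$$\operatorname{tr}(B_gS_gB_gS_h)\le\operatorname{tr}(S_gB_gS_pB_g)\le\operatorname{tr}(S_gA_g)\le N_g.$$

For (iv), fix $p$. The operator $S_p(I+S_p)^{-1}$ increases by a positive rank-one operator of norm at most 1, and $S_g$ increases by $vv^\top/\varepsilon_g^2$. So the trace in (2) increases by at most $\|S_g\|_{\rm op}+\varepsilon_g^{-2}\le2N_g$. ∎

### A.2 A concentration lemma

For the analysis, continue a trial for all $T$ steps, even after a rejection, on an unlimited supply of examples. Let $\mathbb E_t$ denote expectation given the history before step $t$.

Call an adapted, Hilbert-valued sequence $X_t$ *$\beta$-small* if there are predictable weights $\omega_{t,g}\ge0$ with $\sum_g\omega_{t,g}\le1$ and the following property. Given the history and $g_t=g$, the variable $\|X_t\|$ has $L^2$ norm at most $\beta\sqrt{\omega_{t,g}/k_g}$. In the sub-Gaussian case we require this of the Orlicz $\psi_2$ norm instead.

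**Lemma 2.** *Suppose that all $k_g\ge1$ and that $X_t$ is $\beta$-small. With probability at least $1-\eta$,*
$$\max_{t\le T}\Big\|\sum_{r\le t}(X_r-\mathbb E_rX_r)\Big\|^2+\sum_{t\le T}\|X_t\|^2\le C\beta^2/\eta.$$
*In the sub-Gaussian case, the right side can be replaced by $C\beta^2\log^2(4/\eta)$.*

*Proof.* Since $\pi_g/k_g=1/T$, we have $\mathbb E_t\|X_t\|^2\le C\beta^2/T$. Doob's and Markov's inequalities give the first claim.

In the sub-Gaussian case, $(\omega_{t,g}/k_g)^{j/2}\le\omega_{t,g}/k_g$ for $j\ge2$. Therefore $\sum_t\mathbb E_t\|X_t\|^j\le(C\beta\sqrt j)^j$.

We use Bernstein's inequality for Hilbert-valued martingale differences $d_t$ (Pinelis, 1994, Theorem 3.3). If $\sum_t\mathbb E_t\|d_t\|^j\le j!\,b^j/2$ almost surely for all integers $j\ge2$, then
$$\mathbb P\Big(\max_t\Big\|\sum_{r\le t}d_r\Big\|\ge w\Big)\le2\exp\Big(-\frac{w^2}{2b^2+2bw}\Big).$$
Apply this to the centered $X_t$ with $b=C\beta$, and to the centered $\|X_t\|^2$ with $b=C\beta^2$. ∎

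### A.3 Analysis of a trial (Proposition 1)

In this subsection, $S_g,N_g,A_g,B_g$ are defined from the scales $s$ in place of $\varepsilon$. Let $K=\min_gk_g/N_g\ge CL\Gamma$.

**Splitting the iterate.** Define
$$M_t=\sum_{r<t}\big(B_{g_r}G_r-\mathbb E_r[B_{g_r}G_r]\big),\qquad u_t=\theta_t+M_t.$$
Then $u_{t+1}=u_t-H_t$, where
$$H_t=A_{g_t}G_t+\mathbb E_t[B_{g_t}G_t],\qquad\mathbb E_tH_t=\mathbb E_tG_t.$$
Let $I_t$ be the indicator that $\|u_t\|^2\le2L$ and $\max_h\|M_t\|_{S_h}\le1$. It is predictable. When $I_t=1$, Lemma 1(i) shows that $\|\theta_t\|_{S_g}$ and $\|A_gu_t\|_{S_g}$ are at most $C\sqrt{LN_g}$ for all $g$.

**The good event.** Let $\theta^*$ attain $\mathrm{OPT}(\varepsilon)$, and let $Y_t^*$ be $Y_t$ with $\theta^*$ in place of $\theta_t$. Writing $g=g_t$, consider these $2m+5$ sequences:

1. $S_h^{1/2}B_gG_t$, for each $h$;
2. $A_gG_t$;
3. $I_t\langle G_t,\theta_t-A_gu_t\rangle$;
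4. $\langle B_gG_t,\theta^*\rangle$;
5. $I_tY_t\mathbf 1\{g=h\}$, for each $h$;
6. $I_t\sqrt{q_{t,g}}\,Y_t$;
7. $q_{t,g}Y_t^*$.

We claim that each is $C\sqrt{L/K}$-small. For any operator $F$, the variable $\|Fx\|/s_g$ has $L^2$ norm at most $\sqrt{\operatorname{tr}(FS_gF^\top)}$ under $P_g$. In the sub-Gaussian case its $\psi_2$ norm is at most twice this, by Jensen's inequality over the rows of $F$. Together with $|\ell'|\le1$ and Lemma 1, this handles sequences 1–4, with $\omega_t=q_t$.

For sequences 5–7, use $s_g^{-2}\le N_g$ and
$$|\ell(\langle\theta,x\rangle,y)+\varepsilon_g-\rho|\le2+|\langle\theta,x\rangle|.$$
Take $\omega_t=e_h$ for sequence 5, and $\omega_t=q_t$ for sequences 6 and 7.

By Lemma 2 and a union bound, the following holds with probability at least $1-\delta'$. For each sequence, all centered partial sums have norm at most 1, and the sum of squared norms is at most 1. We work on this event. In particular, $\|M_t\|_{S_h}\le1$ for all $t$ and $h$, and $|Y_t|\le1$ whenever $I_t=1$.

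**The statistic $Q_t$ controls $u_t$.** Since $N_g\le T/K$,
$$\|\mathbb E_t[B_{g_t}G_t]\|\le\frac1T\sum_gq_{t,g}\sqrt{N_g}\le\frac1{\sqrt{KT}}.$$
With sequence 2, this gives $\frac12\sum_t\|H_t\|^2\le2$.

Suppose that $I_r=1$ for all $r<t$. Expanding the recursion for $u_t$,
$$\tfrac12\|u_t\|^2-Q_t=\sum_{r<t}\big(\langle G_r,\theta_r\rangle-\langle H_r,u_r\rangle\big)+\tfrac12\sum_{r<t}\|H_r\|^2.$$
The terms of the first sum differ from sequence 3 by predictable quantities, so their centered sum is at most 1. The conditional mean of each term is
$$-\langle\mathbb E_rG_r,M_r\rangle\le\frac1T\sum_gq_{r,g}\|M_r\|_{S_g}\le\frac1T.$$
Therefore
$$\tfrac12\|u_t\|^2\le Q_t+4.\tag{5}$$

If the trial reaches step $t$ without rejecting, then $Q_t\le L-5$, because $\Psi\ge0$. So (5) gives $I_t=1$. By induction, $I_t=1$ at every executed step, and (5) holds after every executed step.

**Proof of (a).** Suppose that the trial accepts. By (5), $Q_{T+1}\ge-4$, so $z_{T+1,h}\le\Psi(z_{T+1})\le L-1$ for each $h$. Sequence 5 sums to $z_{T+1,h}$, and its conditional means are $(R_h(\theta_t)+\varepsilon_h-\rho)/(Ts_h)$. By convexity,
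$$R_h(\bar\theta)\le\frac1T\sum_tR_h(\theta_t)\le\rho-\varepsilon_h+Ls_h=\rho-\varepsilon_h/2.$$

**Proof of (b).** At an executed step, write $q=q_{t,g_t}$. Since $|Y_t|\le1$,
$$\Psi(z_{t+1})-\Psi(z_t)=\log\big(1+q(e^{Y_t}-1)\big)\le qY_t+qY_t^2.$$
Convexity of the loss gives
$$qY_t-\langle G_t,\theta_t\rangle\le qY_t^*-\langle G_t,\theta^*\rangle.$$
Summing over the executed steps $r<t$, and using $\theta_t=u_t-M_t$,
$$Q_t+\Psi(z_t)\le\log(m+1)+\sum_{r<t}q_{r,g_r}Y_r^2+\sum_{r<t}q_{r,g_r}Y_r^*+\langle u_t-M_t,\theta^*\rangle.$$

The first sum is at most 1, by sequence 6. If $\rho\ge\mathrm{OPT}(\varepsilon)$, the terms of the second sum have non-positive conditional means, so that sum is at most 1 by sequence 7. Sequence 4 gives $|\langle M_t,\theta^*\rangle|\le1$. Finally, (5) gives
$$\langle u_t,\theta^*\rangle\le\|u_t\|\le1+\|u_t\|^2/4\le Q_t/2+3.$$
Combining these bounds, $Q_t/2+\Psi(z_t)\le\log(m+1)+6$. Since $\Psi\ge0$,
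$$Q_t+\Psi(z_t)\le2\log(m+1)+12=L-5.$$
So no step rejects. ∎

### A.4 Proof of Theorem 1

Extend each group's sample by unobserved independent draws. The number of requests to group $g$ is dominated by a binomial variable with mean at most $n_g/2$. By Chernoff's bound, it exceeds $n_g$ with probability at most $e^{-n_g/6}\le\delta/(2m)$.

Set $\delta'=\delta/(2J)$. We have $J,L\le C\Lambda$ and $k_g\ge n_g/(4J)$, and Lemma 1(ii) gives $N_g(s)\le16L^4N_g(\varepsilon)$. So either hypothesis of the theorem implies the hypothesis of Proposition 1. Apply that proposition to each trial, conditionally on the earlier trials. With probability at least $1-\delta$, no group runs out and all trials satisfy (a) and (b).

On this event, the bisection maintains
$$\mathrm{lo}\le\mathrm{OPT}(\varepsilon)\qquad\text{and}\qquad R_g(\hat\theta)\le\mathrm{hi}-\varepsilon_g/2\ \text{ for all }g.$$
Both hold initially, because the loss is non-negative and $R_g(0)\le1$. At the end, $\mathrm{hi}-\mathrm{lo}\le\varepsilon_{\min}/2$, which gives (1). ∎

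### A.5 Hard instances

Work in a common eigenbasis of the $\Sigma_h$. Fix a group $g$ and set $\kappa=32\log(1/\varepsilon_g)$.

An instance is specified by a unit vector $v$, a covariance $\Xi\preceq I/\kappa$, and covariances $\Sigma_h'\preceq\Sigma_h$ with $\|v\|_{\Sigma'_h}\le\varepsilon_h$. Each group is an equal mixture of two components.

| Group | First component | Second component |
|---|---|---|
| $h\ne g$ | $x\sim N(0,\Sigma_h')$, $\ y=0$ | $x=0$, $\ y=\frac12-3\varepsilon_h$ |
| $g$ | $x\sim N(0,\Sigma_g')$, $\ y=0$ | $x\sim N(8\varepsilon_gv,\Xi)$, $\ y=\frac12+4\varepsilon_g$ |

We will take $\Xi=vv^\top/\kappa$ or $\Xi=\Sigma_g/\kappa$. Both choices give instances in $\mathcal C$. Indeed, suppose $\|u\|_{\Sigma_h+vv^\top}\le1$. In each component of group $h$, the variable $\langle u,x\rangle$ is then Gaussian, with second moment at most 1 and squared mean at most $1/4$. So $\mathbb Ee^{\langle u,x\rangle^2/4}\le\sqrt2\,e^{1/8}<2$.

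For every $\theta$,
$$2R_h(\theta)=\sqrt{2/\pi}\,\|\theta\|_{\Sigma_h'}+\tfrac12-3\varepsilon_h\qquad(h\ne g),$$
$$2R_g(\theta)\ge\sqrt{2/\pi}\,\|\theta\|_{\Sigma_g'}+\tfrac12+4\varepsilon_g-8\varepsilon_g\langle\theta,v\rangle.$$
At $\theta=v$, the residual in the second component of group $g$ is Gaussian, with mean $\frac12-4\varepsilon_g\ge\frac14$ and variance at most $1/\kappa$. Its expected absolute value exceeds its mean by at most $e^{-\kappa/32}=\varepsilon_g$.

Say that $\theta$ *passes* if $R_h(\theta)\le\frac14+\varepsilon_h$ for all $h$. The calculations above give three facts.

- **(F1)** $R_h(v)\le\frac14-\varepsilon_h$ for all $h$. Hence $\mathrm{OPT}(\varepsilon)\le\frac14$, and any model that attains $\varepsilon$ passes.
- **(F2)** $R_h(v)-\min_{\|\theta\|\le1}R_h(\theta)$ is at most $0.4\,\varepsilon_h$ for $h\ne g$, and at most $\varepsilon_g$ for $h=g$.
- **(F3)** If $\theta$ passes, then $\langle\theta,v\rangle\ge\frac14$ and $\|\theta\|_{\Sigma_h'}\le26\,\varepsilon_h\langle\theta,v\rangle$ for all $h$.

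For (F3), group $g$ gives $\sqrt{2/\pi}\,\|\theta\|_{\Sigma'_g}\le8\varepsilon_g\langle\theta,v\rangle-2\varepsilon_g$, and each other group gives $\sqrt{2/\pi}\,\|\theta\|_{\Sigma'_h}\le5\varepsilon_h$.

**Lemma 3.** *If a linear learner passes with probability at least $3/4$ on all these instances, then $N_g(\varepsilon)\le C\kappa n_g$. If it also always has $\|\hat\theta\|\le W$, then $\operatorname{tr}S_g\le CW^2\kappa n_g$.*

*Proof.* **Step 1: one unknown sign.** Take all $\Sigma_h'=0$, $v=\pm e_1$ and $\Xi=e_1e_1^\top/\kappa$. By (F3), no model passes on both instances. The two sample distributions therefore have total variation distance at least $1/2$. Their KL divergence is at most $128\kappa n_g\varepsilon_g^2$. Pinsker's inequality gives
$$\varepsilon_g^{-2}\le256\,\kappa n_g.\tag{6}$$

**Step 2: many unknown signs.** Let $0\preceq A\preceq I$ be diagonal, with $D=\operatorname{tr}(S_gA)>0$. Set
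$$V_j=(S_g)_{jj}A_{jj}/D,\qquad v_j=\pm\sqrt{V_j},$$
with independent uniform signs. Then $\|v\|=1$. Take $\Xi=\Sigma_g/\kappa$, and any admissible $\Sigma'_h$ that do not depend on the signs. Below, $j$ ranges over the coordinates with $V_j>0$.

Only the second component of group $g$ depends on $v$. We may give the learner $n_g$ draws from that component, since it can simulate its sample from them. For each $j$, these draws reduce to a statistic $Z_j\sim N(\operatorname{sign}(v_j)\gamma_j,1)$, where
$$\gamma_j^2=\frac{64\,\varepsilon_g^2V_j\,\kappa n_g}{(\Sigma_g)_{jj}}=\frac{64\,\kappa n_gA_{jj}}D.$$
The signs remain independent under the posterior, and the posterior mean of $v_j$ is $\mu_j=\sqrt{V_j}\tanh(\gamma_jZ_j)$. Thus
$$\mathbb E\mu_j^2\le V_j\min\{1,\gamma_j^2+\gamma_j^4\}\le2V_j\gamma_j^2.$$

Let $\tau=\langle\hat\theta,v\rangle$. Condition on the data and the learner's randomness. By Cauchy–Schwarz,
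$$\mathbb E[\tau^2\mid\text{data}]\le\langle\hat\theta,\mu\rangle^2+\sum_j\hat\theta_j^2V_j\le\|\hat\theta\|_A^2\Big(\sum_j\frac{\mu_j^2}{A_{jj}}+\frac1{\varepsilon_g^2D}\Big),$$
where we used $\Sigma_g\preceq I$. By (6), the expectation of the last bracket is at most $384\kappa n_g/D$. Also, $\tau>0$ forces $\|\hat\theta\|_A>0$. Markov's inequality now gives, for every $w>0$,
$$\mathbb P\big(\tau>0\ \text{ and }\ \|\hat\theta\|_A^2\le w\tau^2\big)\le384\,w\,\kappa n_g/D.\tag{7}$$

**Step 3: the groups constrain the noise.** Let $p$ attain the maximum in (2), and take $A=S_p(I+S_p)^{-1}$, so that $N_g=\varepsilon_g^{-2}+D$. If $D=0$, then (6) suffices. Otherwise set
$$\nu_h=\max\{1,\ v^\top S_h(I+S_p)^{-1}v\},\qquad\Sigma_h'=\Sigma_h(I+S_p)^{-1}/\nu_h.$$
All these matrices are diagonal, so $\Sigma_h'$ does not depend on the signs. It satisfies $\Sigma_h'\preceq\Sigma_h$ and $\|v\|_{\Sigma'_h}\le\varepsilon_h$. Moreover, $\sum_hp_h\nu_h\le1+v^\top Av\le2$.

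If $\hat\theta$ passes, then (F3) gives $\tau>0$ and
$$\|\hat\theta\|_A^2=\sum_hp_h\nu_h\frac{\|\hat\theta\|^2_{\Sigma'_h}}{\varepsilon_h^2}\le2\cdot26^2\,\tau^2.$$
This happens with probability at least $3/4$, so (7) yields $D\le C\kappa n_g$. Together with (6), this proves the first claim.

For the second claim, take $A=I$ and all $\Sigma'_h=0$. Passing implies $\|\hat\theta\|^2\le W^2\le16W^2\tau^2$, and (7) applies with $D=\operatorname{tr}S_g$. ∎

### A.6 Proofs of Theorems 2–4

**Theorems 2 and 3.** The lower bounds follow from (F1) and Lemma 3, applied to each $g$. The converse in Theorem 2 is Theorem 1 with $\delta=1/4$, combined with Lemma 1(iv). ∎

**Theorem 4.** Use the hard instances with $g=2$ and $\varepsilon=(2a,b)$. By (F2), the unit vector $v$ has average excess at most $0.8a+\pi_2b\le a$, and worst-group excess at most $b$. So every hard instance has an $(a,b)$-good model in the unit ball.

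Now let $\theta$ be any $(a,b)$-good model. Comparing it with $v$ and using (F1), we get $R_2(\theta)\le\frac14+b$. Since losses are non-negative and $\pi_1\ge1-a$, we also get
$$R_1(\theta)\le\frac{1/4+a}{1-a}\le\frac14+2a.$$
Thus $\theta$ passes. Lemma 3 gives
$$\frac{\chi(2a)^2}{b^2}=N_2(\varepsilon)\le C\,n_2\log(1/b).\qquad∎$$
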